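\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{define}{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\PS}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\ts}{\operatorname{Span}}
\newcommand{\Hom}{\operatorname{Hom}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\Gr}{\operatorname{Gr}}
\newcommand{\Fl}{\operatorname{Fl}}

\begin{document}
\title{Optimal Constants for Low Rank Recovery\\ with Gaussian Subspace Expanders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Khajehnejad, Oymak and Hassibi showed that a real $n\times n$ positive semidefinite (PSD) matrix $X$ of rank $k$ can be recovered by linear algebra from the $m\times m$ matrix $\sum_{i=1}^dG_iXG_i^T$, with Gaussian $G_i$ and $m^2=O(nk)$. We find the best constants for their algorithm as $k/n\to0$. For $m<n$, a fixed $X$ is recovered almost surely if and only if $dm\ge n+d(d-1)k$. The best degree gives $m^2\sim4nk$, and no choice of the $G_i$ recovers almost all matrices with a smaller $m$. For all PSD matrices of rank at most $k$ to be recovered at once, $m^2\sim\frac92nk$ is enough. Our main result is that $9/2$ cannot be lowered. When $k$ is a power of two and $n=k(2\cdot4^b+1)$, $b\ge1$, we determine the smallest $m$ to within $k$, and exactly when $k=1$. This lower bound holds for every degree, and for every operator that maps some PSD matrix of rank $k$ to one of rank $\min\{dk,m\}$. It rests on a topological obstruction that depends on the number of terms $d$, and not only on the number of measurements.
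\end{abstract}

\section{Introduction}
Low rank recovery asks for a matrix of small rank that agrees with given linear measurements. For i.i.d.\ Gaussian measurements, the first guarantees for nuclear norm minimization \cite{recht} were followed by precise thresholds \cite{oymak,donoho}. For instance, when $k\ll n$, trace minimization needs about $3nk$ measurements to recover one $n\times n$ PSD matrix of rank $k$. As in compressed sensing, one separates \emph{weak} recovery, which concerns a fixed matrix, from \emph{strong} recovery, in which one operator must serve all matrices of a given rank.

Khajehnejad, Oymak and Hassibi \cite{KOH} proposed structured measurements modeled on expander graphs,
\begin{equation}\label{eq:op}
\A(X)=\sum_{i=1}^dG_iXG_i^T,\qquad G_i\in\R^{m\times n},
\end{equation}
along with an algorithm that only computes null spaces and solves one linear system. They obtained strong recovery of PSD matrices, and weak recovery of symmetric ones, with $m^2=O(nk)$ and an unspecified constant. Their experiments with Gaussian $G_i$ showed an abrupt transition from success to failure. The expansion of generic matrices has since been determined through quiver representations \cite{reineke}. However, the guarantee of \cite{KOH} needs expansion by a factor above $d/2$, and that route leads to $m\approx dk+2n/d$, hence to $m^2\approx8nk$. Where are the true thresholds of this algorithm?

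We give three results. First, we locate the weak threshold exactly for all parameters with $m<n$, and show that Gaussian operators of the best degree are optimal among all operators (\ref{eq:op}). This gives $m^2\sim4nk$. Second, we prove strong recovery whenever $m\ge3\sqrt{nk/2}+k$, for a suitable degree. The output is symmetric, so for $k\ll n$ this amounts to about $\frac94nk$ scalar measurements, which is below even the weak threshold of trace minimization quoted above. Third, we prove a matching lower bound when $k$ is a power of two and $n=k(2\cdot4^b+1)$, $b\ge1$. It covers all operators whose generic output rank is $\min\{dk,m\}$, and so almost all operators of each degree. The constant $9/2$ comes from two competing constraints. The algorithm needs $m\gtrsim dk+n/d$, while injectivity needs $m\gtrsim dk/2+2n/d$ in the cases covered by Theorem~\ref{thm:top}. The two curves cross at $d^2=2n/k$.

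The closest earlier work concerns the least number of unstructured measurements. Dimension counts, with parity arguments in special dimensions, appear in \cite{CEHV,xu}, and topological lower bounds in \cite{HMW,KVW}. Since $2nk$ generic measurements determine every symmetric matrix of rank at most $k$, a bound that sees only the number of measurements cannot go past $m^2\sim4nk$. For $k=1$, a sufficient condition for injectivity close to ours follows from the study of Gram matrix measurements in \cite{BDES}. Injectivity of quantum channels on low rank states is studied in \cite{CI}. Efficient recovery from other structured measurements is known \cite{FS}, and we claim no record for unrestricted measurements. Our lower bound uses a finite group of anticommuting matrices acting on Grassmannians, a device borrowed from cobordism theory \cite{sankaran}.

\section{Basic Definitions and Lemmas}
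All matrices are real and $1\le k\le n$. The column span of $X$ is $\ts(X)$. For a subspace $S$, let $\PS(S)$ be the space of symmetric matrices with column span in $S$. We call $d$ the \emph{degree} of (\ref{eq:op}). The operator is \emph{Gaussian} if all entries of the $G_i$ are i.i.d.\ standard normal. For a subspace $U$ and a matrix $M$, put
\[
\Gamma(U)=G_1U+\dots+G_dU,\qquad \B(M)=[\,G_1M~\dots~G_dM\,].
\]
Then
\begin{equation}\label{eq:fact}
\A(MJM^T)=\B(M)(I_d\otimes J)\B(M)^T.
\end{equation}
We say that $\A$ is \emph{nondegenerate} if $\rk\A(X)=\min\{dk,m\}$ for some PSD matrix $X$ of rank $k$. By (\ref{eq:fact}), a Gaussian operator satisfies this equality almost surely for any fixed symmetric $X$ of rank $k$.

\begin{define}[The algorithm of \cite{KOH}]
Given $Y=\A(X)$, compute
\[
W=\ts(Y),\qquad S=\{v\in\R^n:G_iv\in W\text{ for all }i\},
\]
and solve the linear system $\A(X')=Y$ for $X'\in\PS(S)$. The algorithm \emph{recovers} $X$ if $X$ is the unique solution.
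\end{define}

\begin{lem}\label{lem:basic}
Let $X$ be symmetric with column span $U$, and let $w=\dim W$.
\begin{enumerate}
\item $X$ is recovered if and only if $W=\Gamma(U)$ and $\A$ is injective on $\PS(S)$. The first condition always holds when $X$ is PSD.
\item If $X$ is recovered, then $\dim S\le w$.
\item If $m<n$, $w=\min\{dk,m\}$ and $X$ is recovered, then $dm\ge n+d(d-1)k$.
\end{enumerate}
\end{lem}
\begin{proof}
By (\ref{eq:fact}), $W\subseteq\Gamma(U)$, with equality for PSD $X$. Also $X\in\PS(S)$ exactly when $\Gamma(U)\subseteq W$. This proves part 1. Part 2 holds because $\A$ maps $\PS(S)$ into $\PS(W)$. In part 3, $w=m$ would give $S=\R^n$, contrary to part 2. Hence $w=dk$ and $dk\ge\dim S\ge n-d(m-dk)$.
\end{proof}

\begin{lem}\label{lem:flanders}
{\bf (Maximal rank, \cite{flanders})}
If $B$ has maximal rank in a linear space of real matrices, then $B'(\ker B)\subseteq\ts(B)$ for every $B'$ in that space.
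\end{lem}

All cohomology has coefficients in $\F_2$. We write $e(E)$ for the top Stiefel--Whitney class of a vector bundle $E$, and $\int_\Omega$ for evaluation on a closed manifold $\Omega$. Recall that $e(E\oplus E')=e(E)e(E')$, and that $e(E)\ne0$ forces every continuous section of $E$ to vanish somewhere \cite{MS}. The equivariant version of $e$ for a group $H$ is denoted by $e_H$.

\begin{lem}\label{lem:loc}
{\bf (Localization, \cite{KS,AP})}
Let $H=(\Z/2)^j$ act smoothly on a closed manifold $\Omega$, and write $H^*(BH)=\F_2[t_1,\dots,t_j]$. For every equivariant cohomology class $x$,
\[
\int_\Omega x=\sum_F\int_F\frac{x|_F}{e_H(N_F)},
\]
where $F$ runs over the components of the fixed set and $N_F$ is the normal bundle. The left side is a polynomial in $t$, and its value at $t=0$ is the ordinary integral.
\end{lem}

\begin{lem}\label{lem:smith}
In the setting of Lemma~\ref{lem:loc}, let $E$ be an $H$-bundle of rank $\dim\Omega$, and let $E^H$ be its invariant part over the fixed set. Suppose that each component $F$ is of one of two types:
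\begin{enumerate}
\item[(a)] the fibers of $E$ and $T\Omega$ over $F$ are isomorphic representations of $H$;
\item[(b)] $\rk E^H>\dim F$ over $F$.
\end{enumerate}
Then $\int_\Omega e(E)$ is the sum of $\int_Fe(E^H)$ over the components of type (a).
\end{lem}
\begin{proof}
Apply Lemma~\ref{lem:loc} to $e_H(E)$. Writing $E|_F=E^H\oplus E'$, we have $e_H(E)|_F=e(E^H)e_H(E')$. For type (b), $e(E^H)=0$. For type (a), $e(E^H)$ already has degree $\dim F$, so $e_H(E')$ and $e_H(N_F)$ may be replaced by their restrictions to a point. These are equal and cancel.
\end{proof}

\section{Weak Recovery}
\subsection{Threshold for Gaussian Operators}
\begin{thm}\label{thm:weak}
{\bf Weak Threshold.}
Let $m<n$, let $X$ be a fixed symmetric matrix of rank $k$, and let $\A$ be Gaussian. The algorithm recovers $X$ with probability one if
\begin{equation}\label{eq:weak}
dm\ge n+d(d-1)k,
\end{equation}
and with probability zero otherwise.
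\end{thm}
\begin{proof}
Necessity follows from part 3 of Lemma~\ref{lem:basic}. Assume (\ref{eq:weak}), which together with $m<n$ gives $dk<m$. Let the columns of $M$ be an orthonormal basis of $U=\ts(X)$, and condition on $\B(M)$. Almost surely its $w=dk$ columns form a basis of $W=\Gamma(U)$.

On $U^\perp$, the components of the $G_i$ in $W$ and in $W^\perp$ are independent and Gaussian. The components in $W^\perp$ determine $S$, and almost surely
\[
s:=\dim S=k+\max\{0,\,n-k-d(m-w)\}\le w.
\]
Condition on these components too, and extend $M$ to an orthonormal basis of $S$. In the chosen bases, the maps $G_i:S\to W$ are matrices $T_i\in\R^{w\times s}$. Their first $k$ columns together form $I_w$, and their other entries have a joint density.

Among all tuples $(T_i)$, those for which $Z\mapsto\sum_iT_iZT_i^T$ is injective on symmetric matrices form the nonvanishing set of a polynomial. This set is nonempty, since we may take $T_1$ injective and the other $T_i$ zero. Being dense, it contains a tuple whose first $k$ columns together form an invertible matrix. Multiplying all $T_i$ on the left by its inverse preserves injectivity. So the polynomial does not vanish identically on the tuples whose first columns form $I_w$, and $\A$ is almost surely injective on $\PS(S)$.
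\end{proof}

\subsection{Optimality among All Operators}
\begin{thm}\label{thm:weakopt}
{\bf Weak Optimality.}
Let $\A$ be any operator of degree $d$. Suppose that the column spans of the rank $k$ matrices recovered by the algorithm contain a set of positive measure in the Grassmannian. Then
\[
m\ \ge\ \min_{1\le j\le d}\Big(\Big\lceil\frac nj\Big\rceil+(j-1)k\Big)\ \ge\ 2\sqrt{nk}-k.
\]
\end{thm}
\begin{proof}
We may assume $m<n$. The rank of $\B(M)$ is maximal for almost every $M=[u_1\dots u_k]\in\R^{n\times k}$, so some recovered matrix has its column span generated by such an $M$. For that matrix, $W=\ts\B(M)$. Put $w=\dim W$. For $a\in\R^d$ let $G(a)=\sum_ia_iG_i$, and let $j$ be the codimension of
\[
D_0=\{a\in\R^d:G(a)\R^n\subseteq W\}.
\]
An element of $\ker\B(M)$ is a tuple $(a^1,\dots,a^k)$ with $\sum_lG(a^l)u_l=0$. Apply Lemma~\ref{lem:flanders} to the matrices $\B(M')$ in which $M'$ has only one nonzero column. It shows that every $a^l$ lies in $D_0$. Thus $dk-w\le(d-j)k$, that is, $w\ge jk$.

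The space $S$ is cut out by $j(m-w)$ equations, so $w\ge\dim S\ge n-j(m-w)$. This excludes $j=0$ and gives $jm\ge n+(j-1)w\ge n+j(j-1)k$.
\end{proof}

The minimum is attained by a Gaussian operator of the minimizing degree $j$, or by the identity if the minimum equals $n$. Taking $j=\lceil\sqrt{n/k}\,\rceil$ shows that the optimum over all degrees is at most $2\sqrt{nk}+1$.

\section{Strong Recovery}
\subsection{Sufficient Conditions}
\begin{thm}\label{thm:strong}
{\bf Strong Recovery.}
Let $\A$ be Gaussian with $d\ge2$, and suppose that
\begin{equation}\label{eq:strong}
dm>n+(d^2-2)k\qquad\text{and}\qquad dm\ge2n+\tfrac12(d^2-4)k.
\end{equation}
With probability one, the algorithm recovers every PSD matrix of rank at most $k$. In particular, this holds when $d=\lceil\sqrt{2n/k}\,\rceil$ and $m\ge3\sqrt{nk/2}+k$.
\end{thm}
\begin{proof}
If some such matrix is not recovered, Lemma~\ref{lem:basic} gives a symmetric $Z$ of unit Frobenius norm with
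\[
\A(Z)=0,\qquad w:=\dim\Gamma(\ts Z)\le dk.
\]
Let $s=\rk Z$. We show that for each pair $(s,w)$, the operators admitting such a $Z$ form a null set.

Fix $Z=MJM^T$, with $M\in\R^{n\times s}$ injective and $J$ invertible. By (\ref{eq:fact}), the row space of $\B(M)$ is a $w$-dimensional subspace of $\R^{ds}$ on which the nondegenerate form $I_d\otimes J$ vanishes. Hence $2w\le ds$. Such subspaces, if any exist, form a manifold of dimension $w(ds-w)-\binom{w+1}2$. Given its row space, $\B(M)$ has $mw$ free parameters. Since $(G_i)\mapsto\B(M)$ is a linear surjection, the admissible tuples $(G_i)$ have codimension at least
\[
(ds-w)(m-w)+\tbinom{w+1}2.
\]
The matrices $Z$ form a set of dimension $sn-\binom s2-1$. The semialgebraic set of admissible pairs $(Z,(G_i))$ therefore has dimension at most $dmn+\varphi(s,w)$, where
\[
\varphi(s,w)=sn-\tfrac12s(s-1)-1-(ds-w)(m-w)-\tfrac12w(w+1).
\]
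Projection does not increase dimension, so it is enough to show $\varphi<0$.

Write $w=d\kappa$ with $\kappa\in[0,k]$. For real $s\ge2\kappa$, the first inequality in (\ref{eq:strong}), which is between integers, gives
\[
\partial_s\varphi=n-s+\tfrac12-d(m-w)\le n+\tfrac12-dm+(d^2-2)k<0.
\]
The second inequality then gives
\[
\varphi(s,w)\le\varphi(2\kappa,d\kappa)=\kappa\Big(2n-dm+\tfrac12(d^2-4)\kappa+1-\tfrac d2\Big)-1\le-1.
\]
For the last statement, both $n/d+dk$ and $2n/d+dk/2$ are at most $3\sqrt{nk/2}+k$ for the given $d$.
\end{proof}

\subsection{A Lower Bound for Every Decoder}
The second condition in (\ref{eq:strong}) came from counting parameters. Over the reals such a count does not prove necessity, because an underdetermined polynomial system can have no real solution. The next theorem supplies real solutions under arithmetic assumptions. Its bound on $m$ differs from that second condition by only $(\frac12+\frac2d)k$.

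\begin{thm}\label{thm:top}
{\bf Obstruction to Injectivity.}
Let $n=k\nu$ and $m=k\mu$, where $k$ and $\nu-1$ are powers of two and $\mu\ge d$ is an integer. Assume that
\begin{equation}\label{eq:arith}
\mu\text{ is a power of two,}\quad\text{or}\quad d\text{ is a power of two and }\mu\le2d.
\end{equation}
If
\begin{equation}\label{eq:top}
dm\le2n+\tfrac12(d^2-d-8)k,
\end{equation}
then every operator of degree $d$ takes the same value on two distinct PSD matrices of rank at most $k$.
\end{thm}

The assumption (\ref{eq:arith}) enters through the following lemma, which we prove first. Throughout, $r=\mu-d$.

\begin{lem}\label{lem:poly}
Assume (\ref{eq:arith}). Let $\pi$ lie in the algebraic closure of $\F_2$, and let $\eta=t^2+t$. Over that field, the $\mu$ polynomials
\[
\eta^i\quad(0\le i<d),\qquad t^j(\pi+\eta)^d\quad(0\le j<r)
\]
are linearly independent modulo $t^\mu$.
\end{lem}
\begin{proof}
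Suppose that $t^\mu$ divides $f=a(\eta)+b(t)(\pi+\eta)^d$, where $\deg a<d$ and $\deg b<r$. Note that $\deg f<\mu+d$. It suffices to show $f=0$, since then $(\pi+\eta)^d$ divides the lower degree polynomial $a(\eta)$, which forces $a=b=0$. A bar denotes the substitution $t\mapsto t+1$. It fixes $\eta$ and preserves degrees and leading coefficients.

Suppose that $\mu$ is a power of two. Write $f=t^\mu g$ with $\deg g<d$, and let $t_0$ be a root of $\pi+\eta$. Then
\[
t^\mu g+(t^\mu+1)\bar g=f+\bar f=(b+\bar b)(\pi+\eta)^d
\]
is divisible by $(t+t_0)^d$. Modulo $(t+t_0)^d$ we have $t^\mu\equiv c:=t_0^\mu$. So $cg+(c+1)\bar g$ is divisible by $(t+t_0)^d$ and has degree less than $d$. It is therefore zero. If $g\ne0$, it would have the same leading coefficient as $g$. Hence $g=0$.

Now suppose that $d$ is a power of two and $r\le d$. Then $(\pi+\eta)^d=c+t^d+t^{2d}$ with $c=\pi^d$. The terms of $f$ of degree at least $2d$ add up to $t^{2d}b$. Thus $f=t^dg+t^{2d}b$, where $\deg g<d$ and $t^r$ divides $g$. With $h=g+b$ we obtain $a(\eta)=t^dh+cb$. The left side is invariant under the bar, so
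\[
t^dh+cb=t^d\bar h+\bar h+c\bar b.
\]
Separating the terms of degree at least $d$ from the others gives $h=\bar h=c(b+\bar b)$. Hence $g=b+c(b+\bar b)$. If $b\ne0$, then $g$ is nonzero of degree $\deg b<r$, which contradicts $t^r\mid g$. So $b=g=0$ and $f=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:top}]
Put $N=dr+\binom{d+1}2$ and $\beta=2\nu-4-N$. Condition (\ref{eq:top}) says that $\beta\ge0$. The proof has three steps.

\medskip\noindent{\bf Step 1: A collision is a zero of a section.}
Let $\Omega$ be the closed manifold of tuples $(U,U',\ell,W)$ in which
\begin{itemize}
\item $U$ and $U'$ are mutually orthogonal $k$-dimensional subspaces of $\R^n$,
\item $\ell$ is a line in $U\otimes U'\subseteq\R^{n\times n}$,
\item $W$ is a $dk$-dimensional subspace of $\R^m$.
\end{itemize}
We use the same letters for the tautological bundles. With $D=2\nu-3+dr$,
\[
\dim\Omega=k(n-k)+k(n-2k)+(k^2-1)+dk(m-dk)=Dk^2+k^2-1.
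\]
The operator $\A$ defines a section of
\[
E_0=\Hom(U\oplus U',W^\perp)^{\oplus d}\oplus\Hom(\ell,\Sym^2W).
\]
Its components are the maps $P_{W^\perp}G_i$ restricted to $U\oplus U'$, and the map $C\mapsto P_W\A(C+C^T)P_W$ on $\ell$. Here $P_W$ and $P_{W^\perp}$ are orthogonal projections.

At a zero of this section, take $0\ne C\in\ell$ and put $Z=C+C^T$. The first components give $\A(Z)\in\PS(W)$, and the last one then gives $\A(Z)=0$. Since $U\perp U'$, the nonzero eigenvalues of $Z$ are the nonzero singular values of $C$ and their negatives. So the positive and negative parts of $Z$ are distinct PSD matrices of rank at most $k$ with the same image. It remains to prove that $e(E_0)\ne0$, which no longer involves $\A$.

\medskip\noindent{\bf Step 2: Reduction to rank one.}
Write $k=2^c$, and consider the $k^2$ Kronecker products $\tau$ of $c$ factors chosen from
\[
\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad
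\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad
\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad
\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
\]
They form a basis of $\R^{k\times k}$. The matrices $\pm\tau$ form a group $\mathcal P$, and $H=\mathcal P/\{\pm I\}\cong(\Z/2)^{2c}$. Under conjugation, each $\tau$ spans a character $\chi_\tau$ of $H$, and every character occurs once. Thus $R=\R^k\otimes\R^k$ is the regular representation of $H$, and $\chi\otimes R\cong R$ for every character $\chi$. The invariant line of $R$ is spanned by $I$ and lies in $\Sym^2\R^k$. Let $R_0$ be its orthogonal complement.

Let $\mathcal P$ act on $\R^n=\R^\nu\otimes\R^k$ and $\R^m=\R^\mu\otimes\R^k$ through the second factor. This gives an action of $H$ on $\Omega$. Define
\[
E=E_0\oplus(\ell\otimes\Lambda^2\R^k)^{\oplus d}\oplus(\ell\otimes R_0)\oplus(U\otimes U')^{\oplus\beta}\oplus(U'\otimes\R^k).
\]
The element $-I$ acts trivially on each summand, so $E$ is an $H$-bundle. As $e(E_0)$ divides $e(E)$, it suffices to show $\int_\Omega e(E)=1$.

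Since $\mathcal P$ spans $\R^{k\times k}$, the fixed points of $H$ are exactly the tuples
\[
U=L\otimes\R^k,\quad U'=L'\otimes\R^k,\quad \ell=L\otimes L'\otimes\R\tau,\quad W=W_1\otimes\R^k.
\]
Here $(L,L')$ lies in the manifold $\Fl$ of pairs of orthogonal lines in $\R^\nu$, and $W_1$ lies in the Grassmannian $\Gr$ of $d$-dimensional subspaces of $\R^\mu$. So for each $\tau$ there is one component $F_\tau\cong\Fl\times\Gr$, of dimension $D$.

We compare representations at a point of $F_\tau$. The tangent directions that move $U$, $U'$ and $W$ are
\[
\Hom(U,U')\oplus\Hom\big(U\oplus U',(U\oplus U')^\perp\big)\oplus\Hom(W,W^\perp)\cong R^{\oplus D}.
\]
Those that move only $\ell$ form $\Hom(\ell,(U\otimes U')/\ell)\cong R_0$. Hence the tangent space is $R^{\oplus D}\oplus R_0$. For the fiber of $E$, use
\[
\Sym^2W=(\Sym^2W_1\otimes\Sym^2\R^k)\oplus(\Lambda^2W_1\otimes\Lambda^2\R^k).
\]
Adding $d$ copies of $\Lambda^2\R^k$ turns this into $\binom{d+1}2$ copies of $R$. Since $2dr+\binom{d+1}2+\beta+1=D$, the fiber of $E$ is
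\[
R^{\oplus D}\oplus(\chi_\tau\otimes R_0).
\]
In particular $\rk E=\dim\Omega$. For $\tau\ne I$ the last summand contains an invariant line, so $F_\tau$ has type (b) in Lemma~\ref{lem:smith}. The component $F_I$ has type (a). Therefore
\begin{equation}\label{eq:reduce}
\int_\Omega e(E)=\int_{\Fl\times\Gr}e(E^H),
\end{equation}
where, over $F_I$,
\[
E^H=\Hom(L\oplus L',W_1^\perp)^{\oplus d}\oplus\Hom(L\otimes L',\Sym^2W_1)\oplus(L\otimes L')^{\oplus\beta}\oplus L'.
\]

\medskip\noindent{\bf Step 3: The rank one integral.}
Put $p=e(L)$, $q=e(L')$, $\alpha=p+q$, $\pi=pq$ and $\eta(t)=t^2+\alpha t$. Then $(p+t)(q+t)=\pi+\eta(t)$. Let $z_1,\dots,z_d$ and $y_1,\dots,y_r$ be the formal Stiefel--Whitney roots of $W_1$ and $W_1^\perp$. Integrating the class of the first two summands of $E^H$ over $\Gr$ gives
\[
\Theta=\int_{\Gr}\ \prod_{j=1}^r\big(\pi+\eta(y_j)\big)^d\prod_{1\le i\le j\le d}(\alpha+z_i+z_j).
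\]
Treat $\alpha$ and $\pi$ as indeterminates of degrees $1$ and $2$. Then $\Theta\in\F_2[\alpha,\pi]$ is homogeneous of degree $N$. We claim that $\Theta=\alpha^N$.

Writing $\Delta$ for the Vandermonde product, the second product above equals $\alpha^d\Delta(\eta(z))/\Delta(z)$. Apply Lemma~\ref{lem:loc} to the group of coordinate sign changes of $\R^\mu$. Its fixed points in $\Gr$ are the coordinate subspaces, indexed by sets $K$ of size $d$. The tangent weights at $K$ are $t_i+t_j$ with $i\in K$, $j\notin K$. Thus $\Theta$ is the value at $t=0$ of the polynomial
\[
\frac{\alpha^d}{\Delta(t)}\sum_{|K|=d}\Delta(\eta(t_K))\,\Delta(t_{K^c})\prod_{j\notin K}\big(\pi+\eta(t_j)\big)^d
=\alpha^d\,\frac{\det\big(f_i(t_j)\big)}{\Delta(t)}.
\]
The equality is Laplace expansion, where $f_1,\dots,f_\mu$ are the polynomials $\eta^i$ for $i<d$ and $t^j(\pi+\eta)^d$ for $j<r$. By the Cauchy--Binet formula, the value of the last quotient at $t=0$ is the determinant of the coefficients of $1,t,\dots,t^{\mu-1}$ in the $f_i$.

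Set $\alpha=1$. By Lemma~\ref{lem:poly}, this determinant is a polynomial in $\F_2[\pi]$ with no root in the algebraic closure, so it equals $1$. Homogeneity gives $\Theta=\alpha^N$.

Finally, $\Fl$ is the hypersurface dual to $p+q$ in $\R P^{\nu-1}\times\R P^{\nu-1}$. So (\ref{eq:reduce}) equals
\[
\int_{\Fl}\alpha^{N+\beta}q=\int_{\R P^{\nu-1}\times\R P^{\nu-1}}(p+q)^{2\nu-3}q=\binom{2\nu-3}{\nu-1}\bmod2.
\]
This binomial coefficient is odd, because $2\nu-3$ is one less than a power of two.
\end{proof}

\subsection{Optimality of the Constant}
\begin{thm}\label{thm:main}
{\bf Strong Threshold.}
Let $k$ and $d_0\ge4$ be powers of two, and put
\[
n=k\Big(\frac{d_0^2}2+1\Big),\qquad m_0=\frac32kd_0=3\sqrt{\frac{k(n-k)}2}.
\]
\begin{enumerate}
\item If $m=m_0$ and $\A$ is Gaussian of degree $d_0$, then almost surely the algorithm recovers every PSD matrix of rank at most $k$.
\item If $m\le m_0-k$, then no operator of degree at most $d_0$ is injective on these matrices.
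\item If $m\le m_0-k$, then for every nondegenerate operator of any degree, the algorithm fails on one of these matrices.
\end{enumerate}
\end{thm}
\begin{proof}
For $d=d_0$ and $m=m_0$ we have $dm=\frac32kd_0^2$. The two right sides in (\ref{eq:strong}) are $\frac32kd_0^2-k$ and $\frac32kd_0^2$. This proves part 1.

For part 2, add zero rows and zero terms so that $m=m_0-k$ and $d=d_0$. Then $\nu-1=d_0^2/2$ is a power of two, and $\mu=\frac32d_0-1$ lies between $d_0$ and $2d_0$. Condition (\ref{eq:top}) reduces to $d_0\ge4$, so Theorem~\ref{thm:top} applies.

For part 3 we may now assume $d>d_0$. Note that $m<n$. If the algorithm recovered the matrix that witnesses nondegeneracy, part 3 of Lemma~\ref{lem:basic} would give
\[
m\ge\frac nd+(d-1)k>k\Big(\frac{d_0^2}{2d}+d-1\Big)\ge m_0-k,
\]
since $x+d_0^2/(2x)$ increases for $x\ge d_0$.
\end{proof}

As $d_0\to\infty$, both $m_0^2/(nk)$ and $(m_0-k)^2/(nk)$ tend to $9/2$, uniformly in $k$. So the constant in Theorem~\ref{thm:strong} cannot be lowered by any choice of degree. For $k=1$ the threshold in these dimensions is exactly $m_0$. Two questions remain open: whether $9/2$ is necessary along every sequence with $k/n\to0$, and whether degenerate operators of large degree can do better. In both cases Theorem~\ref{thm:weakopt} gives the lower bound $4$.

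\section{Extension to Indefinite Matrices}
Theorems~\ref{thm:weak} and~\ref{thm:weakopt} already cover indefinite symmetric matrices. For this class, only weak recovery is claimed in \cite{KOH}. That restriction cannot be removed.

\begin{thm}
{\bf No Strong Indefinite Recovery.}
For every operator (\ref{eq:op}) with $m<n$, the algorithm fails on some symmetric matrix of rank at most two.
\end{thm}
\begin{proof}
We may assume $G_1\ne0$. Choose $u\ne0$ with $G_1u=0$ and $v$ with $G_1v\ne0$, and put $v'=u+v$. The vectors $v,v'$ span a plane $U$. The column spans of the PSD matrices $\A(vv^T)$ and $\A(v'v'^T)$ add up to $\Gamma(U)$, and both contain $G_1v$. Diagonalize the two matrices simultaneously on $\Gamma(U)$ by a congruence. Their ranks add up to more than $\dim\Gamma(U)$, so some diagonal entry is positive in both. Hence for some $\lambda>0$, the matrix $X=vv^T-\lambda v'v'^T$ satisfies $\rk\A(X)<\dim\Gamma(U)$. By Lemma~\ref{lem:basic}, it is not recovered.
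\end{proof}

\section{Comparison with the Simulation Results}
The experiments in \cite{KOH} use $n=50$ and $d=2,3,4$, and report that with Gaussian matrices either all trials succeed or all fail. Theorem~\ref{thm:weak} proves such a zero--one law. For $m<50$, recovery occurs exactly when
\[
k\le m-25\quad(d=2),\qquad k\le\frac{3m-50}6\quad(d=3),\qquad k\le\frac{4m-50}{12}\quad(d=4).
\]
At $m=39$ the largest ranks are $14$, $11$ and $8$. At the same size, Theorem~\ref{thm:strong} guarantees strong recovery up to rank $6$ for $d=3$ and up to rank $7$ for $d=4$.

For $d=2$, strong recovery is impossible for any decoder and any $m<n$, even at rank one. Indeed, the complex matrix $G_1+iG_2$ has a nonzero null vector $u+iv$. Then $G_1u=G_2v$ and $G_2u=-G_1v$, so $\A(uu^T)=\A(vv^T)$. If $v=\pm u$, the same equations give $\A(uu^T)=\A(0)$. Success on random inputs with $d=2$ is therefore purely a case of weak recovery.

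\end{document}
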